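# DETECTION OF STOCHASTIC SIGNALS BY A CAUSAL CORRELATOR: SHARP BOUNDS ON THE LOSS OF EFFICIENCY

Claude

*Autonomous unpublished manuscript*

*Abstract.* The receiver studied here correlates the observation with the causal least-squares estimate of the signal and compares the result with a threshold. The energy term of the likelihood ratio is left out. For Gauss–Markov signals this is Yuryev's recurrent detector.

Consider continuous time, white Gaussian noise, and any signal of finite mean energy that is independent of the noise. If the optimal receiver has error probabilities $\Phi(-a)$ and $\Phi(-b)$, with $a,b>0$, then the correlator with threshold $a(a+b/2)$ has error probabilities at most $2e^{-a^2/8}$ and $2e^{-b^2/8}$. A quarter of both error exponents is therefore always kept. The quarter cannot be improved for any ratio $b/a$.

For zero-mean Gaussian signals the exact worst-case fraction is $2\sqrt2-2$ at a fixed false alarm probability. At a fixed detection probability, with a bounded covariance operator, it is $7/16$. In discrete time a fraction of at least $1/2$ is proved for zero-mean Gaussian signals at a fixed false alarm probability.

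Under correlated Gaussian interference the difference of two correlators can fail completely. One additional subtraction restores the continuous-time bounds.

## INTRODUCTION.

For a zero-mean Gaussian signal in white noise, the optimal receiver correlates the observation with the smoothed estimate of the signal [2,3]. A recurrent receiver has only the causal estimate $\hat s$ at its disposal. In terms of this estimate the log-likelihood ratio, for Gaussian and non-Gaussian signals alike, equals [4–7]

$$\int \hat s^T dz-\tfrac12\int|\hat s|^2dt .$$

The first recurrent algorithm of Yuryev [1] forms only the first of these two terms. His computations for a scalar stationary Markov signal showed almost no loss, and he concluded that the algorithm is practically as efficient as the optimal one. This is surprising, because the omitted term is random and is of the same order as the term kept. The present paper determines how much can be lost in this way. Its main theorem assumes no Gaussian, Markov or stationary structure of the signal.

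Error exponents of simplified receivers have been studied for the energy detector with stationary Gaussian signals [8] and for correlators with nonrandom weights [9,10]. Martingale bounds on the errors of the likelihood ratio test appear in [11]. To the author's knowledge, no guarantee valid for all signals was known for the causal correlator.

Section 1.1 proves that the correlator keeps a quarter of both error exponents for every signal of finite mean energy independent of the noise. Section 1.2 shows that the quarter is exact. The proof rests on the fact that the optimal operating characteristic, drawn on normal probability scales, has slope at most one. We derive this from Ehrhard's inequality [12]. The reduction of a convex function of Gaussian variables to one dimension is taken from [13,14]. The one-dimensional step is a case of Caffarelli's contraction theorem [15], for which a direct proof is included.

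Section 1.3 finds the exact constants for zero-mean Gaussian signals, and Section 1.4 treats such signals in discrete time. Section 2 examines Yuryev's receiver for correlated Gaussian interference.

# 1. TWO-ALTERNATIVE DETECTION IN WHITE NOISE.

## 1.1. ARBITRARY SIGNALS. UNIVERSAL BOUND.

### 1.1.1. Problem statement.

A vector process $z(t)$, $0\le t\le T$, is observed under one of two hypotheses:

$$\eta_0:\ dz=dw;\qquad \eta_1:\ dz=s(t)\,dt+dw. \tag{1.1.1}$$

Here $w$ is a standard Wiener process. The signal $s$ is any measurable process independent of $w$ with $E\int_0^T|s|^2dt<\infty$. Probabilities and means under $\eta_0,\eta_1$ carry the subscripts $0,1$. The standard normal distribution function and density are $\Phi$ and $\varphi$.

Let $\hat s(t)=E_1[s(t)\mid z(\tau),\ \tau\le t]$, regarded as a functional of the observation. Put

$$y=\int_0^T\hat s^Tdz,\qquad Q=\int_0^T|\hat s|^2dt, \tag{1.1.2}$$

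the first integral being an Itô integral. The *correlator* accepts $\eta_1$ when $y>h$. Its false alarm and miss probabilities are $P_F=P_0(y>h)$ and $P_M=P_1(y\le h)$.

We use the following classical facts [5–7]. The measures $P_0$ and $P_1$ are equivalent, and

$$L=\ln\frac{dP_1}{dP_0}=y-\frac Q2. \tag{1.1.3}$$

Under $\eta_1$ the innovation $z(t)-\int_0^t\hat s\,d\tau$ is a Wiener process. The integral of $\hat s$ with respect to it is $y-Q$. Since exponential local martingales are supermartingales, for every real $\lambda$

$$E_0\,e^{\lambda y-\lambda^2Q/2}\le1,\qquad E_1\,e^{\lambda(y-Q)-\lambda^2Q/2}\le1. \tag{1.1.4}$$

Suppose that the least miss probability attainable at false alarm probability $\Phi(-a)$ equals $\Phi(-b)$, where $a,b>0$. The problem is to bound $P_F$ and $P_M$ in terms of $a$ and $b$ alone.

### 1.1.2. Operating characteristic of the optimal receiver.

*a. Under $\eta_0$ the variable $L$ has the law of $g(\xi)$, where $\xi$ is standard normal and $g$ is convex and nondecreasing.*

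Take an orthonormal basis $e_i$ of the square-integrable vector functions on $[0,T]$. Put $\zeta_i=\int e_i^Tdz$ and $s_i=\int e_i^Ts\,dt$. The log-likelihood ratio of the first $n$ coordinates is

$$L_n(\zeta)=\ln E\exp\sum_{i\le n}\left(s_i\zeta_i-s_i^2/2\right),$$

where the mean is over the signal. This function is finite, and it is convex by Hölder's inequality. Let $g_n(t)$ be its quantile of level $\Phi(t)$ under $\eta_0$.

Ehrhard's inequality [12] states the following. If convex sets $C_1,C_2$ have standard Gaussian measures at least $\Phi(t_1),\Phi(t_2)$ and $0\le\theta\le1$, then $\theta C_1+(1-\theta)C_2$ has measure at least $\Phi(\theta t_1+(1-\theta)t_2)$.

Apply it to $C_j=\{L_n\le g_n(t_j)\}$. On the combined set $L_n\le\theta g_n(t_1)+(1-\theta)g_n(t_2)$. Hence $g_n$ is convex.

By martingale convergence $L_n\to L$ almost surely. So $g_n$ converges to the corresponding quantile function $g$ of $L$ at all continuity points of $g$. Convex functions that converge on a dense set converge everywhere to a continuous convex function. This limit coincides with the monotone function $g$, which proves the assertion.

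By the Neyman–Pearson lemma, the least miss probability at false alarm probability $\Phi(-t)$ is therefore

$$\beta(t)=\int_{-\infty}^t\rho(x)\,dx,\qquad \rho=e^{g}\varphi, \tag{1.1.5}$$

and $\rho$ is a probability density.

*b. The function $r(t)=\Phi^{-1}(\beta(t))$ satisfies $r'\le1$.*

Fix $t$ and let $v$ be the slope of a supporting line of $g$ at $t$. Then $\rho(x)\ge\rho(t)\varphi(x-v)/\varphi(t-v)$ for all $x$. Write $m=\Phi/\varphi$, which is an increasing function. Integration to the left and to the right of $t$ gives

$$\Phi(r)\ge\rho(t)\,m(t-v),\qquad \Phi(-r)\ge\rho(t)\,m(v-t).$$

If $t-v\ge r$, the first inequality yields $\rho(t)\le\varphi(r)$. Otherwise the second one does. Since $r'=\rho(t)/\varphi(r)$, the assertion follows.

Put $d=a+b$. As $r(a)=a-d$, we obtain

$$\beta(t)\ge\Phi(t-d)\ \text{ for }t\le a;\qquad \beta(t)\le\Phi(t-d)\ \text{ for }t\ge a. \tag{1.1.6}$$

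### 1.1.3. Error probabilities of the correlator.

Take the threshold $h=a(a+d)/2$. We use repeatedly that $\Phi(-x)\le\frac12e^{-x^2/2}$ for $x\ge0$.

*a. False alarm.* Put $\lambda=a/[2(a+d)]$, so that $0<\lambda<1/4$. Monotonicity of $g$ gives $\beta(t)\le e^{g(t)}\Phi(t)$. The function

$$x\Phi(-x)/\varphi(x)=\int_0^\infty e^{-u-u^2/(2x^2)}du$$

increases for $x>0$. Together with (1.1.6) these two facts give

$$e^{g(-a/2)}\ge\frac{\Phi(-a/2-d)}{\Phi(-a/2)}\ge\frac{a}{a+2d}\,e^{-d(a+d)/2}\ge\lambda e^{-d(a+d)/2}.$$

Let $l_0=\ln\lambda-d(a+d)/2$. It follows that $P_0(L<l_0)\le\Phi(-a/2)$.

On the event $\{y>h,\ L\ge l_0\}$, relation (1.1.3) gives

$$\lambda y-\frac{\lambda^2Q}{2}=(\lambda-\lambda^2)y+\lambda^2L\ \ge\ \lambda h-\lambda^2(h-l_0)=\frac{a^2}{8}+\lambda^2\ln\lambda .$$

Also $-\lambda^2\ln\lambda\le1/(2e)$. By (1.1.4) and Markov's inequality,

$$P_F\le\left(\tfrac12+e^{1/(2e)}\right)e^{-a^2/8}\le2e^{-a^2/8}.$$

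*b. Miss.* Put $t=a+b/2$ and $l_1=ad/2=t^2/2-b^2/8$. Split the integral of $\rho$ over $\{g<l_1\}$ at the point $t$. By (1.1.6),

$$P_1(L<l_1)\le\beta(t)+e^{l_1}\Phi(-t)\le\Phi(-b/2)+\tfrac12e^{-b^2/8}\le e^{-b^2/8}.$$

On the event $\{y\le h,\ L\ge l_1\}$ we have

$$y-Q=2L-y\ge ab/2,\qquad Q=2(y-L)\le a^2.$$

The second inequality in (1.1.4), with $\lambda=b/(2a)$, bounds the probability of this event by $e^{-b^2/8}$. Hence $P_M\le2e^{-b^2/8}$.

### 1.1.4. Summary.

**Theorem 1.** *In the model (1.1.1), let the signal be independent of the noise and have finite mean energy. Suppose that the optimal receiver with false alarm probability $\Phi(-a)$ has miss probability $\Phi(-b)$, where $a,b>0$. Then the correlator with threshold $h=a(a+b/2)$ satisfies*

$$P_F\le2e^{-a^2/8},\qquad P_M\le2e^{-b^2/8}. \tag{1.1.7}$$

For large $a$ and $b$ the optimal error exponents are asymptotically $a^2/2$ and $b^2/2$. The correlator keeps a quarter of both at once. In other words, it loses asymptotically at most half of the detectability index $a+b$, that is, 6 dB. Given $a$ and $b$, neither the threshold nor the bounds depend on the signal law, the dimension or the observation time.

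### 1.1.5. Brief discussion.

*Independence of signal and noise is essential.* Let $s(t)=1$ until the time $\tau$ at which $z$ first reaches a level $x>0$, and $s(t)=0$ afterwards. Then $y=z(\min(T,\tau))$. As $T\to\infty$, we have $y=x$ with probability tending to one under both hypotheses, so the correlator is useless. Yet the test that accepts $\eta_1$ when $\tau\le2x$ has both error probabilities at most $2\Phi(-\sqrt{x/2})$.

*Causality is also essential.* The correlator with the smoothed estimate, $\sum_i\zeta_iE_1[s_i\mid z]$, has no guarantee for non-Gaussian signals. Take two equally probable modes.

- In the first, $s_0=d$, and $s_1,\dots,s_n$ are independent zero-mean normal variables of variance $V/n$.
- In the second, $s_0=-d$, and the other coordinates vanish.

As $n\to\infty$, the likelihood ratio of the last $n$ coordinates tends to one. The statistic then tends in probability to $d\zeta_0\tanh(d\zeta_0)+V/(1+e^{-2d\zeta_0})$. After division by $V\to\infty$ it becomes a strictly increasing function of $\zeta_0$. Every threshold test on $\zeta_0$ has $P_F+P_M\ge1/2$, whereas the optimal errors vanish as $d\to\infty$.

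## 1.2. ANALYSIS OF THE WORST CASE.

### 1.2.1. Problem statement.

We show that the exponents in (1.1.7) cannot both be improved, whatever the ratio $b/a$. Fix $a_0=a/(a+b)$, $b_0=1-a_0$ and $\varepsilon>0$, and let $a\to\infty$.

Lower bounds on probabilities will come from the standard inequality

$$P(\mathcal E)\ge\exp\left\{-\frac{D(P^*\|P)+\ln2}{P^*(\mathcal E)}\right\}. \tag{1.2.1}$$

Here $D$ is relative entropy and $P^*$ is any auxiliary measure. The inequality holds because relative entropy does not increase when the observation is replaced by the indicator of $\mathcal E$.

### 1.2.2. Synthesis of a least favourable signal.

The signal consists of one basic waveform and a set of decoys. Each decoy attracts the estimate for a short time. It then emits a strong pulse, which makes it easy for the optimal receiver to detect.

Choose $0<\delta<a_0b_0/2$ so small that

$$\delta^2+(1+\delta)^2c^2/4<(1+\varepsilon)c^2/4\quad\text{for }c=a_0\text{ and }c=b_0. \tag{1.2.2}$$

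Choose an integer $n\ge\delta^{-2}$. Divide $[0,2n+1]$ into successive unit intervals $I_0,I_1,I_1',\dots,I_n,I_n'$. Put

$$u_+=a_0,\quad v_+=1-\frac{(1+\delta)b_0}{2};\qquad u_-=-(1+a_0),\quad v_-=-\frac{(1+\delta)a_0}{2}.$$

Then $|u_\pm-v_\pm|<|1-v_\pm|\le2$. Define step functions by the table below, where $1\le i,j\le n$.

| | $I_0$ | $I_j$ | $I_j'$ | $I_i,\ i\ne j$ | $I_i',\ i\ne j$ |
|---|---|---|---|---|---|
| $f_0$ | $0$ | $1/\sqrt n$ | $0$ | $1/\sqrt n$ | $0$ |
| $f_j^\pm$ | $\pm\delta$ | $u_\pm/\sqrt n$ | $1$ | $1/\sqrt n$ | $0$ |
| $x_\pm$ | $\pm\delta$ | $v_\pm/\sqrt n$ | $0$ | $v_\pm/\sqrt n$ | $0$ |

Let $U=a+b+1$. The signal is $Uf$, where $f$ is chosen uniformly among the $2n+1$ functions $f_0,f_j^\pm$. The functions $x_\pm$ will describe the observations on which the correlator errs.

### 1.2.3. Detection characteristics.

Every $f$ has norm at least one. Consider the receiver that accepts $\eta_1$ when some output $\int f\,dz/\|f\|$ exceeds $a+1$. Its miss probability is at most $\Phi(a+1-U)=\Phi(-b)$. Its false alarm probability is at most $(2n+1)\Phi(-a-1)$, which is below $\Phi(-a)$ for large $a$.

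Turn to the correlator. Let $P^\pm$ be the law of $dz=Ux_\pm dt+dw$. Under $P^\pm$, the posterior weight that the filter gives to $f$ at time $t>1$ is proportional to

$$\exp\left\{-\frac{U^2}2C_f(t)+U\int_0^tf\,dw\right\},\qquad C_f(t)=\int_0^t(f-x_\pm)^2d\tau-\int_1^t(f_0-x_\pm)^2d\tau .$$

For $t$ in the interior of $I_j$, $j\ge1$, the table gives:

- $C_f<0$ for $f=f_j^\pm$;
- $C_f=0$ for $f=f_i^\pm$ with $i>j$;
- $C_f\ge1-4/n$ for $f=f_i^\pm$ with $i<j$;
- $C_f=\delta^2$ for $f=f_0$;
- $C_f\ge4\delta^2-4/n$ for every $f=f_i^\mp$.

Only the first value is negative. So $\hat s(t)/U\to u_\pm/\sqrt n$ in $P^\pm$-probability, and $\hat s/U$ is bounded. Now

$$\frac y{U^2}=\int\frac{\hat s}{U}\,x_\pm\,dt+\frac1{U^2}\int\hat s\,dw .$$

The last term has variance $O(U^{-2})$. In the first term, $I_0$ contributes at most $\delta^2$ in absolute value, and the $I_j'$ contribute nothing. The total contribution of $I_1,\dots,I_n$ tends in probability to $u_\pm v_\pm$.

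With $h_0=a_0(1+a_0)/2$, the choice of $\delta$ gives

$$u_-v_-=(1+\delta)h_0>h_0+\delta^2,\qquad u_+v_+=h_0-\delta a_0b_0/2<h_0-\delta^2.$$

Hence $P^-(y>h_0U^2)\to1$ and $P^+(y<h_0U^2)\to1$.

Let $P_{f_0}$ be the law of the observation when the signal is $Uf_0$. Then $P_1\ge P_{f_0}/(2n+1)$, and

$$D(P^-\|P_0)=\frac{U^2}2\left[\delta^2+\frac{(1+\delta)^2a_0^2}{4}\right],\qquad D(P^+\|P_{f_0})=\frac{U^2}2\left[\delta^2+\frac{(1+\delta)^2b_0^2}{4}\right].$$

By (1.2.1) and (1.2.2), for large $a$,

$$P_0(y>h_0U^2)\ge e^{-(1+\varepsilon)a^2/8},\qquad P_1(y<h_0U^2)\ge e^{-(1+\varepsilon)b^2/8}.$$

The first inequality bounds $P_F$ when $h\le h_0U^2$. The second bounds $P_M$ when $h>h_0U^2$.

### 1.2.4. Summary.

**Theorem 2.** *Fix the ratio $b/a>0$ and $\varepsilon>0$. For all sufficiently large $a$ there is a scalar signal, independent of the noise and having finitely many waveforms, with the following two properties. The error probabilities $\Phi(-a)$ and $\Phi(-b)$ are simultaneously attainable. For every threshold the correlator has*

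$$P_F\ge e^{-(1+\varepsilon)a^2/8}\quad\text{or}\quad P_M\ge e^{-(1+\varepsilon)b^2/8}.$$

## 1.3. GAUSSIAN SIGNALS.

### 1.3.1. Problem statement.

Let the signal in (1.1.1) be Gaussian with zero mean and covariance operator $R$, which is of trace class. Then $\hat s(t)=\int_0^tH(t,\tau)\,dz(\tau)$, where $H$ is a Hilbert–Schmidt Volterra operator. In particular $I-\theta H$ is invertible for every $\theta$. The whiteness of the innovation is expressed by the factorization [7,16]

$$(I-H)^*(I-H)=(I+R)^{-1}=:I-W. \tag{1.3.1}$$

Let $\mu_i\in[0,1)$ and $e_i$ be the eigenvalues and orthonormal eigenvectors of $W$. In this basis $L=\frac12\sum[\mu_i\zeta_i^2+\ln(1-\mu_i)]$. The two relative entropies are

$$D_0=-E_0L=-\frac12\sum\left[\mu_i+\ln(1-\mu_i)\right],\qquad D_1=E_1L=\frac12\sum\left[\frac{\mu_i}{1-\mu_i}+\ln(1-\mu_i)\right].$$

They are the optimal error exponents when one of the error probabilities is fixed (see Section 1.3.3). The problem is to find what fractions of them the correlator keeps.

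### 1.3.2. Exponential moments.

Define

$$F(\tau,c)=E_0\,e^{-\tau L-cQ/2},\qquad B=I+\tau W+cH^*H.$$

When $B$ is positive and invertible, Gaussian integration gives $F=\det(I-W)^{-\tau/2}(\det B)^{-1/2}$, with Fredholm determinants. Therefore

$$-\frac{\partial\ln F}{\partial\tau}=\frac12\sum_i\left[\ln(1-\mu_i)+\mu_i\langle B^{-1}e_i,e_i\rangle\right]. \tag{1.3.2}$$

The first inequality in (1.1.4), with $\lambda=-\tau$, reads

$$F(\tau,\tau+\tau^2)\le1. \tag{1.3.3}$$

For a unit vector $v$, the triangle inequality and (1.3.1) give

$$\|Hv\|\ge1-\sqrt{1-\langle Wv,v\rangle}\ge\tfrac12\langle Wv,v\rangle. \tag{1.3.4}$$

We start from a point where (1.3.3) applies and integrate (1.3.2) to the required moment.

*a. Signal present.* Put $\gamma=\sqrt2-1$ and $c=\gamma+\gamma^2=1-\gamma$. Then $F(\gamma,c)\le1$ and

$$E_1e^{-cy}=E_0e^{L-cy}=F(-\gamma,c).$$

Since $x^2/4\ge\sigma x-\sigma^2$, inequality (1.3.4) implies $H^*H\ge\sigma W-\sigma^2I$ for every $\sigma$. Fix $i$ and take $\sigma=\mu_i/2$. For $|\tau|\le\gamma$,

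$$B\ge I+\tau W+c(\sigma W-\sigma^2I)\ge(1-\gamma-c/4)I>0.$$

Inversion reverses operator order, and $e_i$ is an eigenvector of the middle operator. So

$$\langle B^{-1}e_i,e_i\rangle\le(1+\tau\mu_i+c\mu_i^2/4)^{-1},$$

and consequently

$$\int_{-\gamma}^{\gamma}\mu_i\langle B^{-1}e_i,e_i\rangle\,d\tau\le2\,\mathrm{artanh}\frac{\gamma\mu_i}{1+c\mu_i^2/4}\le2\gamma\mu_i .$$

The last step uses $\gamma^2/3<c/4$ and $\tanh x\ge x/(1+x^2/3)$ for $x\ge0$. Integrating (1.3.2), we obtain

$$E_1\,e^{-(2-\sqrt2)\,y}\le e^{-(2\sqrt2-2)D_0}. \tag{1.3.5}$$

*b. Signal absent.* Put $c=-1/4$. Then $F(-1/2,c)\le1$ and $E_0e^{y/4}=F(-1/4,c)$. At $\tau=-1/2$ we have $B=(I-H/2)^*(I-H/2)$. Thus $B$ is positive and invertible for all $\tau\ge-1/2$.

Write $\rho_i=\sqrt{1-\mu_i}=e^{-x_i}$. By the Cauchy–Schwarz inequality and (1.3.4),

$$\langle B^{-1}e_i,e_i\rangle\ge\frac1{\langle Be_i,e_i\rangle}\ge\frac1{1+\tau\mu_i-(1-\rho_i)^2/4}.$$

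The last denominator equals $(1+\rho_i)^2/4$ at $\tau=-1/2$ and $(1+\rho_i)/2$ at $\tau=-1/4$. Integration of (1.3.2) gives

$$\ln E_0e^{y/4}\le\frac12\sum\ln\frac{1+\rho_i}{2\sqrt{\rho_i}}=\frac12\sum\ln\cosh\frac{x_i}2\le\frac1{16}\sum x_i^2 .$$

Since $D_1=\frac12\sum(e^{2x_i}-1-2x_i)\ge\sum x_i^2$, it follows that

$$E_0\,e^{y/4}\le e^{D_1/16}. \tag{1.3.6}$$

### 1.3.3. Detection characteristics.

*a. Fixed false alarm probability $\alpha\in(0,1)$.* We have $\mathrm{Var}_0L=\frac12\sum\mu_i^2\le2D_0$. By Chebyshev's inequality, $|L+D_0|\le C\sqrt{D_0}$ outside an event of $P_0$-probability at most $\min(\alpha,1-\alpha)/2$, where $C$ depends only on $\alpha$.

The miss probability of any test equals $E_0[e^L;\ \eta_0\text{ accepted}]$. For a test with false alarm probability at most $\alpha$ it is therefore at least $\frac{1-\alpha}2e^{-D_0-C\sqrt{D_0}}$. The likelihood ratio test attains at most $e^{-D_0+C\sqrt{D_0}}$. So the optimal exponent is $D_0+O(\sqrt{D_0})$.

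For the correlator, $E_0y=0$ and $\mathrm{Var}_0y=E_0Q=2D_0$. The threshold $h=\sqrt{2D_0/\alpha}$ ensures $P_F\le\alpha$, and (1.3.5) gives

$$-\ln P_M\ge(2\sqrt2-2)D_0-O(\sqrt{D_0}). \tag{1.3.7}$$

*b. Fixed miss probability, with $\|R\|\le S$.* The eigenvalues $r$ of $R$ satisfy $r-\ln(1+r)\ge r^2/[2(1+S)]$. Hence $\mathrm{Var}_1L=\frac12\mathrm{tr}R^2\le2(1+S)D_1$. The preceding argument, with the hypotheses exchanged, shows that the optimal exponent is $D_1+O(\sqrt{D_1})$.

Under $\eta_1$ the variable $y-Q$ has mean zero and variance $E_1Q=2D_1$. So $y=2L-(y-Q)$ has mean $2D_1$ and variance $O(D_1)$. A threshold $2D_1-O(\sqrt{D_1})$ meets the constraint on the miss probability, and (1.3.6) gives

$$-\ln P_F\ge\tfrac7{16}D_1-O(\sqrt{D_1}). \tag{1.3.8}$$

### 1.3.4. Example of extremal signals in the state space.

For $0<k\le2$ consider the scalar Markov signal

$$ds=(k-1)s\,dt+\sqrt{k(2-k)}\,dw_s,\qquad s(0)\sim N(0,k),$$

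where $w_s$ is an independent Wiener process. Its Riccati equation has the constant solution $k$. The Kalman filter is therefore

$$d\hat s=-\hat s\,dt+k\,dz,\qquad\hat s(0)=0.$$

Let $P^\theta$ be the law of $dz=\theta\hat s\,dt+dw$. Then $P^0=P_0$ and $P^1=P_1$. Girsanov's formula gives $D(P^\theta\|P^{\theta'})=(\theta-\theta')^2E^\theta Q/2$.

If $\theta k<1$, then under $P^\theta$ the estimate is an ergodic Ornstein–Uhlenbeck process. As the duration $T$ grows,

$$\frac QT\to\frac{k^2}{2(1-\theta k)},\qquad\frac{y-\theta Q}{T}\to0 \tag{1.3.9}$$

in the mean.

We combine two independent channels, one with $k=2$ and one with a small $k>0$. The quantities $y$, $D_0$ and $D_1$ add over the channels. The two durations may differ, because the substitution $s(t)\mapsto\sqrt\omega\,s(\omega t)$ brings them to a common interval. The result is a two-dimensional Markov signal with constant coefficients.

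*a. The constant $2\sqrt2-2=2\gamma$.* Put $q=2/(1+2\gamma)$. Give the first channel duration $T$ and the second duration $\omega T$, where $\omega k^2=2q(1-k)(1-\gamma k)$. Let $P^*$ use $\theta=-\gamma$ in the first channel and $\theta=\gamma$ in the second.

Under $P^*$ the two values of $Q/T$ tend to $q$ and $(1-k)q$. Hence $y/T\to-\gamma kq<0$. Moreover,

$$\lim\frac{D(P^*\|P_1)}T\le(1+\gamma^2)q,\qquad \lim\frac{D_0}T=1+\frac{(1-k)(1-\gamma k)q}2 .$$

By Chebyshev's inequality, any threshold with $P_F\le\alpha$ is at least $-O(\sqrt T)$. So $P^*(y\le h)\to1$. By (1.2.1), the upper limit of $-\ln P_M/D_0$ is at most the ratio of the two displayed quantities. As $k\to0$ this ratio tends to $(1+\gamma^2)/(1+\gamma)=2\gamma$.

*b. The constant $7/16$.* Give the first channel a fixed duration $T_0>1$ and the second a duration $T\to\infty$. For $k<1$ the second signal is stable, so $\|R\|$ stays bounded. Also $D_1\sim Tk^2/[4(1-k)]$. Put $\kappa=(1-k)/(1-k/4)$.

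Let $P^*$ use $\theta=1/4$ in the second channel. By (1.3.9), this channel contributes asymptotically $\kappa D_1/2$ to $y$ and $\kappa D_1/16$ to $D(P^*\|P_0)$.

In the first channel let $P^*$ have a constant drift $x$, where $2x^2(T_0-1)=(2-\kappa/2)D_1$. This channel contributes $2x^2(T_0-1+e^{-T_0})$ to $y$, up to a random term of order $x$. It contributes $x^2T_0/2$ to the relative entropy.

Thus $y/D_1$ tends in $P^*$-probability to a limit greater than $2$. Every threshold that meets the miss constraint is at most $2D_1+O(\sqrt{D_1})$. By (1.2.1),

$$\limsup\frac{-\ln P_F}{D_1}\le\frac\kappa{16}+\frac{(2-\kappa/2)T_0}{4(T_0-1)} .$$

The right side tends to $7/16$ as $k\to0$ and $T_0\to\infty$.

### 1.3.5. Summary.

**Theorem 3.** *In the model (1.1.1), every zero-mean Gaussian signal of finite mean energy satisfies (1.3.5) and (1.3.6). Consequently:*

*(a) At a fixed false alarm probability, as $D_0\to\infty$, the correlator keeps asymptotically at least the fraction $2\sqrt2-2\approx0.828$ of the optimal miss exponent.*

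*(b) At a fixed miss probability, as $D_1\to\infty$ with $\|R\|\le S$, it keeps asymptotically at least the fraction $7/16$ of the optimal false alarm exponent.*

*Neither fraction can be replaced by a larger absolute constant. This is so even for two-dimensional Gauss–Markov signals with constant coefficients, when one component is allowed to be unstable.*

## 1.4. DISCRETE TIME.

### 1.4.1. Problem statement.

Let $z=(z(1),\dots,z(n))$ be a zero-mean Gaussian sequence of vectors. Its covariance is $I$ under $\eta_0$ and $K=I+R$ under $\eta_1$, where $R$ is the signal covariance. Define $W=I-K^{-1}$ and $D_0$ as before.

The weights used at step $l$ in [1, (1.1.26), (1.1.28), (1.1.29)] form the last block row of $I-K_l^{-1}$. Here $K_l$ is the leading submatrix of $K$ with $l$ block rows. Applied to the data, this row gives the filtered estimate $\hat s(l|l)$. The output of the algorithm is thus

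$$y=\sum_{l=1}^nz^T(l)\,\hat s(l|l). \tag{1.4.1}$$

The problem is to bound its miss probability at a fixed false alarm probability.

### 1.4.2. Analysis.

Let $\nu(l)$ be the innovations under $\eta_1$, with covariances $V_l\ge I$. Let $G$ be the block lower triangular matrix that maps $z$ to $(V_l^{-1/2}\nu(l))$. Its block diagonal is $C=\mathrm{diag}(V_l^{-1/2})$, and $G^TG=K^{-1}$. Both $G$ and $C$ are contractions. The matrix $J=C-G$ is strictly block lower triangular.

Since $\hat s(l|l)=z(l)-V_l^{-1}\nu(l)$, we have $y=z^TAz$ with

$$A=I-\tfrac12(CG+G^TC)=(I-C^2)+\tfrac12(CJ+J^TC).$$

Put $\psi(x)=x-\ln(1+x)$, and let $\|\cdot\|_F$ be the Frobenius norm. From $\det K^{-1}=\det C^2$ and $\mathrm{tr}K^{-1}=\mathrm{tr}C^2+\|J\|_F^2$ we get

$$2D_0=\|J\|_F^2+\mathrm{tr}\,\psi(C^2-I)\ge\|J\|_F^2+\tfrac12\|I-C^2\|_F^2. \tag{1.4.2}$$

Hence $\mathrm{Var}_0y=2\|I-C^2\|_F^2+\|CJ\|_F^2\le8D_0$.

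Let $v$ be a unit eigenvector of $A-W$ with eigenvalue $x$, and put $j=|Jv|$. Then

$$x=-\langle Gv,Jv\rangle=j^2-\langle Cv,Jv\rangle,$$

so $-1/4\le j^2-j\le x\le j$. If $x\ge0$, then $\psi(x)\le x^2/2\le j^2/2$. If $x<0$, then

$$\psi(x)\le\psi(j^2-j)\le\frac{j^2(1-j)^2}{2(1-j+j^2)}\le\frac{j^2}2 .$$

Sum over an orthonormal eigenbasis and use (1.4.2). This gives $\mathrm{tr}\,\psi(A-W)\le\|J\|_F^2/2\le D_0$. Gaussian integration now yields

$$\ln E_1e^{-(y-E_0y)/2}=\tfrac12\mathrm{tr}\,\psi(A-W)-D_0\le-D_0/2 .$$

It remains to apply the inequalities of Chebyshev and Markov.

### 1.4.3. Summary.

**Theorem 4.** *For every zero-mean Gaussian signal in discrete white Gaussian noise and every $\alpha\in(0,1)$, the statistic (1.4.1) with threshold $E_0y+\sqrt{8D_0/\alpha}$ satisfies*

$$P_F\le\alpha,\qquad P_M\le\exp\left\{-D_0/2+\sqrt{2D_0/\alpha}\right\}.$$

The optimal exponent is again $D_0+O(\sqrt{D_0})$. The fraction $1/2$ is not claimed to be exact.

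# 2. DETECTION IN CORRELATED GAUSSIAN INTERFERENCE AND NOISE.

## 2.1. PROBLEM FORMULATION.

Return to continuous time and add a zero-mean Gaussian interference $Y$:

$$\eta_0:\ dz=Y\,dt+dw;\qquad\eta_1:\ dz=(s+Y)\,dt+dw. \tag{2.1.1}$$

The processes $s,Y,w$ are independent, and $s,Y$ have finite mean energy. Let $\hat Y$ be the causal estimate of $Y$ under $\eta_0$. Let $\hat X$ be that of $s+Y$ under $\eta_1$.

Yuryev [1, Section 2.2.1] subtracts the outputs of two correlators. The continuous-time form of his statistic is $y'$ below. We compare it with $y''$:

$$y'=\int(\hat X-\hat Y)^Tdz,\qquad y''=\int(\hat X-\hat Y)^T(dz-\hat Y\,dt). \tag{2.1.2}$$

## 2.2. SYNTHESIS AND ANALYSIS.

### 2.2.1. The first algorithm.

We show that $y'$ has no guarantee. Fix $\delta>0$ and $\sigma>1$, and observe on $[-1,T]$.

- The interference is $c(t)\vartheta$ with $\vartheta\sim N(0,\sigma^2)$. Here $c=\sqrt{1-\sigma^{-2}}$ for $t<0$ and $c=1$ for $t\ge0$.
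- The signal vanishes for $t<0$. For $t\ge0$ it is the zero-mean Gauss–Markov process with covariance $\frac\delta2e^{-|t-t'|}$. Its covariance operator has norm at most $\delta$.

At time $0$ the posterior law of $\vartheta$ has variance $1$ and mean $m\sim N(0,\sigma^2-1)$. Put $z'(t)=z(t)-z(0)-mt$ for $t\ge0$. Under each hypothesis $z'$ is independent of the earlier data, and its law does not depend on $\sigma$.

The difference $\Delta=\hat X-\hat Y$ vanishes for $t<0$. For $t\ge0$ it is a causal linear functional of $z'$ that depends on neither $\sigma$ nor $T$. Thus

$$y'=mZ+\int_0^T\Delta\,dz',\qquad Z=\int_0^T\Delta\,dt. \tag{2.2.1}$$

The second differences $z'(l+1)-2z'(l)+z'(l-1)$ contain no interference. They form an ergodic sequence whose variance differs under the two hypotheses. So the optimal errors tend to zero as $T\to\infty$, uniformly in $\sigma$.

The normal variable $Z$ is nondegenerate for arbitrarily large $T$. Otherwise $\Delta$ would vanish after some time. The likelihood ratio would then stop changing, and the optimal errors could not tend to zero. Fix such a $T$ for which the least sum of the two error probabilities is below $\delta$.

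The covariance operator of $dz'/dt$ under $\eta_0$ is at least $I$, and the signal adds at most $\delta I$. So the variances of $Z$ under the two hypotheses differ by a factor of at most $1+\delta$. By Pinsker's inequality, the two laws of $Z$ are within $\delta$ in total variation.

Now let $\sigma\to\infty$. By (2.2.1), $y'/\sqrt{\sigma^2-1}$ converges in law to $\xi Z$, where $\xi$ is standard normal and independent of $Z$. The limiting distribution functions are continuous, so their convergence is uniform. For large $\sigma$, every threshold on $y'$ therefore gives $P_F+P_M\ge1-2\delta$.

### 2.2.2. The second algorithm.

Write $\hat Y(t)=\int_0^tH_0(t,\tau)\,dz(\tau)$ and put $d\nu=dz-\hat Y\,dt$. The operator $I-H_0$ has a causal inverse, so $\nu$ and $z$ generate the same filtration.

Under $\eta_0$ the process $\nu$ is a Wiener process. Under $\eta_1$, by linearity,

$$d\nu=s'\,dt+dw',\qquad s'=(I-H_0)s.$$

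Here $w'$ is a Wiener process built from $Y$ and $w$, and it is therefore independent of $s'$. This is the model (1.1.1).

Let $\hat s'$ be the causal estimate of $s'$. Under $\eta_1$ both $z-\int\hat X\,dt$ and $\nu-\int\hat s'\,dt$ are martingales in the observation filtration. Their difference is continuous and of bounded variation, so it vanishes. Hence $\hat s'=\hat X-\hat Y$, and $y''$ is exactly the correlator (1.1.2) for the observation $\nu$.

### 2.2.3. Summary.

**Theorem 5.** *Consider the model (2.1.1).*

*(a) For every $\varepsilon>0$ there are a scalar zero-mean first-order Gauss–Markov signal and interference, with time-varying observation coefficients, such that the optimal receiver has $P_F+P_M\le\varepsilon$, while every threshold test on $y'$ has $P_F+P_M\ge1-\varepsilon$.*

*(b) The statistic $y''$ obeys Theorem 1. If the signal is zero-mean Gaussian, it also obeys the bounds of Theorem 3, with $R$ the covariance operator of $(I-H_0)s$.*

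## CONCLUSION.

The worst-case cost of omitting the energy term from the continuous-time likelihood ratio receiver has been found. For signals of finite mean energy independent of the white Gaussian noise, the correlator keeps a quarter of both error exponents, and no larger fraction can be guaranteed.

For zero-mean Gaussian signals and the criterion used by Yuryev, a fixed false alarm probability, the asymptotic loss of exponent never exceeds $3-2\sqrt2\approx17.2\%$. His numerical observation thus extends, within this exact margin, to all such signals in continuous time. At a fixed detection probability the loss can approach $9/16$.

Under Gaussian interference the guarantees hold provided the interference estimate is subtracted from the observation before correlation. This needs no additional filter.

The exact constants in discrete time are not determined here.

## REFERENCES.

1. A. N. Yuryev. Recurrent algorithms for detection of stochastic signals in the state space. arXiv preprint, February 2014.
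2. R. Price. Optimum detection of random signals in noise, with application to scatter-multipath communication, I. *IRE Trans. Inform. Theory* 2 (1956), 125–135.
3. T. Kailath. Correlation detection of signals perturbed by a random channel. *IRE Trans. Inform. Theory* 6 (1960), 361–366.
4. F. C. Schweppe. Evaluation of likelihood functions for Gaussian signals. *IEEE Trans. Inform. Theory* 11 (1965), 61–70.
5. T. E. Duncan. Evaluation of likelihood functions. *Information and Control* 13 (1968), 62–74.
6. T. Kailath. A general likelihood-ratio formula for random signals in Gaussian noise. *IEEE Trans. Inform. Theory* 15 (1969), 350–361.
7. T. Kailath, H. V. Poor. Detection of stochastic processes. *IEEE Trans. Inform. Theory* 44 (1998), 2230–2259.
8. Y. Sung, L. Tong, H. V. Poor. Optimal and suboptimal detection of Gaussian signals in noise: asymptotic relative efficiency. arXiv:cs/0507018.
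9. N. Merhav. Optimal correlators and waveforms for mismatched detection. arXiv:2202.02760.
10. Y. Marciano, N. Merhav. Optimal signals and detectors based on correlation and energy. arXiv:2405.02931.
11. J. L. Hibey, D. L. Snyder, J. H. van Schuppen. Error-probability bounds for continuous-time decision problems. *IEEE Trans. Inform. Theory* 24 (1978), 608–622.
12. A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.* 53 (1983), 281–301.
13. G. Paouris, P. Valettas. A Gaussian small deviation inequality for convex functions. *Ann. Probab.* 46 (2018), 1441–1454.
14. N. Gozlan, M. Madiman, C. Roberto, P.-M. Samson. Deviation inequalities for convex functions motivated by the Talagrand conjecture. *Zap. Nauchn. Sem. POMI* 457 (2017), 168–182.
15. L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214 (2000), 547–563.
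16. I. C. Gohberg, M. G. Krein. *Theory and Applications of Volterra Operators in Hilbert Space.* American Mathematical Society, 1970.
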